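\documentclass[11pt]{amsart}
\usepackage[hmargin=0.9in,height=8.6in]{geometry}
\usepackage{amssymb,amsthm,times}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assump}{Assumption}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\diff}{{\rm d}}

\title[Renewal versus Poisson exercise opportunities]{Perpetual options in L\'evy models:\\ renewal versus Poisson exercise opportunities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}

\begin{abstract}
We consider perpetual puts and calls in an exponential L\'evy model with a positive interest rate and a nonnegative dividend rate (positive for the call). Exercise is allowed only at the epochs of an independent stationary renewal process of frequency $\lambda$, which are observed as they occur. For every such model, every law of the exercise intervals and every initial price, we show that the option is worth at most its value under Poisson opportunities of rate $40\lambda$. The constant cannot be lowered below $2\sqrt3$, and no constant works for all stationary point processes. If the intervals are new better than used in expectation, the Poisson value at rate $\lambda$ is a lower bound. In particular, the Bermudan option with equally spaced dates and a uniformly distributed first date is priced between two Poisson options. \\
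\noindent \small{AMS 2020 Subject Classifications: 60G40, 60G51, 60K05, 91G20}
\end{abstract}
\maketitle

\section{Introduction}

Perpetual options that can be exercised only at the jump times of a Poisson process are almost as tractable as their American counterparts. Dupuis and Wang \cite{DW} solved the problem for a geometric Brownian motion. P\'erez and Yamazaki \cite{PY} proved that a barrier strategy is optimal in exponential L\'evy models, and expressed the value through scale functions when the jumps are one-sided. Negative discount rates are treated in \cite{PPY}.

In \cite{PY} the contract is presented as a Bermudan option whose constant intervals have been made exponential. In this paper, we ask what that substitution does to the price: how many Poisson opportunities is one Bermudan date worth?

Assume that the interest rate is positive and the dividend rate is nonnegative (positive for the call). Let $V_\mu$ be the value under Poisson opportunities of rate $\mu$. Let $V^F$ be the value when the opportunities form a stationary renewal process, independent of the price and observed as it unfolds, whose intervals have law $F$ and mean $1/\lambda$. We obtain two comparisons, valid for every L\'evy process and every initial price.

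The first, which is our main result, is that
\begin{align}\label{intro}
V^F\le V_{40\lambda}\qquad\textrm{for every such } F.
\end{align}
Thus no choice of the interval law can achieve more than a fixed increase in the Poisson rate. If $F$ has a bounded hazard rate, the renewal epochs can be obtained by thinning a Poisson process, and a bound depending on $F$ follows at once. No such coupling is available for equally spaced dates, since a Poisson process of any rate leaves arbitrarily long gaps.

The second comparison bounds $V^F$ on both sides in terms of the mean residual life of $F$. It gives $V^F\ge V_\lambda$ when $F$ is new better than used in expectation (NBUE). For equally spaced dates with a uniform phase, the answer to our question is therefore: at least one and at most forty.

We complement these results with examples. The lower constant $1$ is best possible. The best upper constant lies in $[2\sqrt3,40]$, and we do not determine it. Equal spacing is not always the most valuable schedule, so \eqref{intro} does not reduce to the Bermudan case. Finally, \eqref{intro} fails with any constant if the renewal assumption is dropped.

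Earlier work on non-Poisson opportunities concerns mainly characterization, computation and limits. Barrier optimality for random walks goes back to Darling et al.\ \cite{DLT}, and Boyarchenko and Levendorski\u{\i} \cite{BL} price perpetual Bermudan options by the Wiener--Hopf factorization. Menaldi and Robin \cite{MR} study the stopping of Markov processes at renewal times. Saarinen and Taipale \cite{ST} solve the problem with Erlang intervals and prove convergence to the Bermudan value. For diffusion models, the high-frequency losses under Poisson and equally spaced dates are computed in \cite{DW} and \cite{DW2}, respectively. Closest to our question, Dekker et al.\ \cite{DLSV} compare deterministic and random opportunities numerically over a finite horizon, and find that random timing can help or hurt. To our knowledge, no comparison that is uniform over L\'evy models and frequencies has been given for these options.

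The proofs use two classical ideas: splitting a random walk at its maximum (see Chapter XII of \cite{F}), and bounding renewal quantities by the mean residual life, as in Marshall \cite{Ma}.

Section \ref{sec_problem} sets up the problem. Section \ref{sec_barrier} compares the position of a L\'evy process at a barrier exercise time with its occupation measure before that time. The price comparisons are deduced in Section \ref{sec_comparison}, and Section \ref{sec_examples} contains the examples.

\section{Our problem}\label{sec_problem}

The stock price is $S=\exp X$, where $X$ is a L\'evy process. We write $\E_s$ for the expectation when $S_0=s$, and omit the subscript when $X_0=0$. Fix an interest rate $r>0$ and a strike $K>0$, and define the dividend rate $\delta:=r-\log\E S_1$.

\begin{assump}\label{assump}
We have $\delta\ge0$ for the put and $\delta>0$ for the call.
\end{assump}

Let $F$ be a law on $(0,\infty)$ with mean $1/\lambda<\infty$. Write $\bar F(t):=F((t,\infty))$, and let $T$ be an independent random variable with law $F$. The exercise dates $\mathcal T=\{T_1<T_2<\cdots\}$ are independent of $X$. The variables $T_1,T_2-T_1,\ldots$ are independent, the first with density $\lambda\bar F$ and the others with law $F$. This is the stationary renewal process (Chapter XI of \cite{F}): for each $t\ge0$ the set $(\mathcal T-t)\cap(0,\infty)$ has the law of $\mathcal T$, and
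\begin{align}\label{campbell}
\E\sum_{n\ge1}\phi(T_n)=\lambda\int_0^\infty\phi(t)\,\diff t,\qquad \phi\ge0.
\end{align}

Let $\mathcal A$ be the set of $\mathcal T\cup\{\infty\}$-valued stopping times of the filtration generated by $X$ and the counting process of $\mathcal T$. For $G(s)=(K-s)^+$ or $G(s)=(s-K)^+$, set
\begin{align*}
V^F(s):=\sup_{\tau\in\mathcal A}\E_s\big[e^{-r\tau}G(S_\tau)\big].
\end{align*}
Discounted rewards at time $\tau$ are always taken to be zero on $\{\tau=\infty\}$.

When $F$ is exponential with rate $\mu$ we write $V_\mu$; this is the value studied in \cite{PY}. We put $V_0:=0$ and let $V_\infty$ be the value under unrestricted exercise. When $F$ is the point mass at $1/\lambda$ we write $B_\lambda$. This is the \emph{Bermudan} value, with dates $1/\lambda$ apart and $T_1$ uniform on $(0,1/\lambda)$.

The mean residual life of $F$ is $m(t):=\E[T-t\,|\,T>t]$, defined for $t\ge0$ with $\bar F(t)>0$. Denote its infimum and supremum by $\underline m$ and $\overline m$. The law $F$ is NBUE if $\overline m=1/\lambda$. Point masses, uniform laws and Erlang laws are examples.

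\begin{remark}[Reduction to the put]\label{rem_dual}
We use the standard put--call duality (see \cite{FM}). Change the measure with the density process $e^{(\delta-r)t}S_t/s$. Under the new measure $X$ is still a L\'evy process independent of $\mathcal T$, and the law of $\mathcal T$ is unchanged. With $\hat S:=Ks/S$,
\[
\E_s\big[e^{-r\tau}(S_\tau-K)^+\big]=\hat\E\big[e^{-\delta\tau}(s-\hat S_\tau)^+\big].
\]
The right side is the value of $\tau$ for a put with interest rate $\delta>0$ and dividend rate $r$. The transformation does not depend on $F$ and maps barrier strategies to barrier strategies. All proofs are therefore given for the put.
\end{remark}

Let $g(s):=K-s$ and $\tau_A^-:=\inf\{t\in\mathcal T:S_t\le A\}$, with $\inf\varnothing=\infty$. The next lemma is essentially known \cite{DLT,PY}; we include the short proof.

\begin{lemma}\label{lem_barrier}
(i) For each $F$ there is $A^F\in(0,K]$ such that $\tau^-_{A^F}$ is optimal for the put.

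(ii) Let $A_\mu$ be this barrier in the Poisson case with rate $\mu\in(0,\infty)$. The function $g-V_\mu$ is concave and nonincreasing, it vanishes at $A_\mu$, and
\begin{align}\label{potential}
V_\mu(s)=\mu\,\E_s\int_0^\infty e^{-rt}(g-V_\mu)^+(S_t)\,\diff t .
\end{align}
\end{lemma}

\begin{proof}
(i) The operator $Qu(s):=\E[e^{-rT}u(sS_T)]$ is a strict contraction in the supremum norm. Since $\E[e^{-rT}S_T]=\E e^{-\delta T}\le1$, it preserves the class of convex $1$-Lipschitz functions with values in $[0,K]$. Hence $u\mapsto\max(g,Qu)$ has a fixed point $\bar V$ in this class.

The function $g-Q\bar V$ is concave and nonincreasing, positive near $0$, and negative on $(K,\infty)$. So $\{g\ge Q\bar V\}=(0,A^F]$ for some $A^F\in(0,K]$, with equality at $A^F$. The sequence $(e^{-rT_n}\bar V(S_{T_n}))_{n\ge1}$ is a bounded supermartingale that dominates the discounted payoff and tends to zero. Stopped at $\tau^-_{A^F}$, it is a martingale. This proves (i), and shows that $V^F(s)=\E_s[e^{-rT_1}\bar V(S_{T_1})]$.

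(ii) Now $T_1$ has law $F$, so $V_\mu=Q\bar V$ and the first claims follow. Moreover $\bar V=V_\mu+(g-V_\mu)^+$. Iterating gives $V_\mu=\sum_{n\ge1}Q^n(g-V_\mu)^+$, which is \eqref{potential} by \eqref{campbell}.
\end{proof}

\section{Exercise and occupation under barrier strategies}\label{sec_barrier}

In this section the unit of time is chosen so that $\lambda=1$. Let $Y$ be any L\'evy process independent of $\mathcal T$. Write $\tilde\E_x$ for the expectation when $Y_0=x$, and set
\[
P_tf(x):=e^{-rt}\tilde\E_xf(Y_t),\qquad \tau_b:=\inf\{t\in\mathcal T:Y_t\ge b\}.
\]
Fix $x,b\in\R$. We shall compare
\[
H(f):=\tilde\E_x\big[e^{-r\tau_b}f(Y_{\tau_b})\big]\qquad\textrm{and}\qquad L(f):=\tilde\E_x\int_0^{\tau_b}e^{-rt}f(Y_t)\,\diff t .
\]
Both can be expressed through one family of functionals. For bounded Borel $f\ge0$ and $t\ge0$, let
\begin{align*}
\xi_t(f):=\int_0^tP_uf(x)\,\diff u+\tilde\E_x\sum_{n\ge1}1_{\{T_n<\tau_b\}}e^{-rT_n}P_tf(Y_{T_n}).
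\end{align*}

\begin{lemma}\label{lem_identities}
For bounded Borel $f\ge0$ and $t,w\ge0$,
\begin{align}
\xi_{t+w}(f)&=\xi_t(P_wf)+\int_0^wP_uf(x)\,\diff u,\label{shift}\\
\int\xi_t(f)\,F(\diff t)&=\xi_0(f)+H(f),\label{exit}\\
\int_0^\infty\xi_t(f)\bar F(t)\,\diff t&=L(f).\label{occ}
\end{align}
\end{lemma}

\begin{proof}
The semigroup property gives \eqref{shift}.

Integrated against $F$, the first term of $\xi_t(f)$ becomes $\int_0^\infty\bar F(u)P_uf(x)\diff u=\tilde\E_x[e^{-rT_1}f(Y_{T_1})]$. The $n$th term of the sum becomes $\tilde\E_x[1_{\{T_{n+1}\le\tau_b\}}e^{-rT_{n+1}}f(Y_{T_{n+1}})]$. Adding these gives \eqref{exit}.

Integrated against $\bar F(t)\diff t$, the same terms give the contributions to $L(f)$ of the intervals $[0,T_1)$ and $[T_n,T_{n+1})$, respectively. This gives \eqref{occ}.
\end{proof}

Both comparisons rest on the following fact. It is where the stationarity of $\mathcal T$ and the spatial homogeneity of $Y$ are combined.

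\begin{lemma}\label{lem_monotone}
If $f\ge0$ is bounded and nondecreasing, then $t\mapsto\xi_t(f)$ is nondecreasing.
\end{lemma}

\begin{proof}
By \eqref{campbell}, $\tilde\E_x\sum_ne^{-rT_n}P_tf(Y_{T_n})=\int_t^\infty P_uf(x)\diff u$. Hence
\[
\xi_t(f)=\int_0^\infty P_uf(x)\,\diff u-\zeta_t,\qquad \zeta_t:=\tilde\E_x\sum_{n\ge1}1_{\{T_n\ge\tau_b\}}e^{-rT_n}P_tf(Y_{T_n}),
\]
and we must show that $\zeta_t$ is nonincreasing. By integrating over level sets and taking monotone limits, we may assume that $f=1_{[\ell,\infty)}$ for some $\ell\in\R$.

Call $k\ge1$ a \emph{record} if $Y_{T_k}>Y_{T_j}$ for all $1\le j<k$. Let $(\sigma_j,Z_j)_{j\ge0}$ be a random walk started at $(0,0)$, with steps distributed as $(T,Y_T-Y_0)$. Define the finite measures
\begin{align*}
\mathcal R(\diff z)&:=\sum_{k\ge1}\tilde\E_x\big[e^{-rT_k};\,k\textrm{ is a record},\,Y_{T_k}\in\diff z\big],\\
\mathcal U(\diff y)&:=\sum_{j\ge0}\E\big[e^{-r\sigma_j};\,Z_0,\ldots,Z_j\le0,\,Z_j\in\diff y\big].
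\end{align*}
We have $T_n\ge\tau_b$ exactly when $\max_{k\le n}Y_{T_k}\ge b$. Splitting at the first index that attains this maximum,
\begin{align}\label{split}
\zeta_t=\int\mathcal U(\diff y)\int_{[b,\infty)}\mathcal R(\diff z)\,P_tf(z+y).
\end{align}

The first record of height at least $a$ occurs at time $\tau_a$. The later ones are the strict ascending ladder epochs of the walk restarted there. Therefore
\[
\mathcal R([a,\infty))=\kappa\,\chi(x-a),\qquad \chi(y):=\tilde\E_y[e^{-r\tau_0}],
\]
where $\kappa:=\sum_{j\ge0}\E[e^{-r\sigma_j};Z_j>Z_i\textrm{ for all }0\le i<j]<\infty$. The function $\chi$ is nondecreasing. Thus, with $\tilde\chi:=\min(\chi,\chi(x-b))$, equation \eqref{split} reads
\begin{align}\label{zeta}
\zeta_t=\int\mathcal U(\diff y)\,e^{-rt}\,\tilde\E_0\,\mathcal R\big([b\vee(\ell-y-Y_t),\infty)\big)=\kappa\int\mathcal U(\diff y)\,P_t\tilde\chi(x-\ell+y).
\end{align}

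By the stationarity of $\mathcal T$, we have $P_t\chi(y)=\tilde\E_y[e^{-r\tau'}]$, where $\tau'$ is the first date after $t$ at which $Y\ge0$. Since $\tau'\ge\tau_0$, we get $P_t\chi\le\chi$. Nonnegative constants satisfy the same inequality, and hence so does $\tilde\chi$. It follows that $P_{t+u}\tilde\chi\le P_t\tilde\chi$, and \eqref{zeta} completes the proof.
\end{proof}

\subsection{Monotone functions}

\begin{proposition}\label{prop_mrl}
Let $f\ge0$ be bounded, nondecreasing and zero on $(-\infty,b)$. Then $L(f)\ge\underline m\,H(f)$. If $\overline m<\infty$, then also $L(f)\le\overline m\,H(f)$.
\end{proposition}

\begin{proof}
Here $\xi_0(f)=0$. By \eqref{exit} and \eqref{occ}, $H(f)$ and $L(f)$ are the integrals of the same nonnegative nondecreasing function against $F(\diff t)$ and $\bar F(t)\diff t$. It suffices to compare these two measures on half-lines. For $I=(a,\infty)$ with $a\ge0$, we have $\int_I\bar F(t)\diff t=m(a)F(I)$ if $\bar F(a)>0$, and both measures of $I$ vanish otherwise. Closed half-lines follow by taking limits.
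\end{proof}

\subsection{Concave functions}

For equally spaced dates $\underline m=0$, and Proposition \ref{prop_mrl} gives no upper bound on $H(f)$. In fact $H(f)/L(f)$ is unbounded over monotone $f$: take $Y_t=t$, $x=b=0$ and $f=1_{[1-\varepsilon,\infty)}$. For a concave function, however, the losses incurred by exercising too low compensate for this.

\begin{proposition}\label{prop_concave}
Let $\eta:\R\to\R$ be concave, nondecreasing and bounded above, and suppose that it has a zero. Then, for every $F$ with mean one and all $x,b\in\R$,
\[
H(\eta)\le40\,L(\eta^+).
\]
\end{proposition}

\begin{proof}
We may assume that $x\ge b$. Indeed, $\varsigma:=\inf\{t\ge0:Y_t\ge b\}$ is independent of $\mathcal T$. On $\{\varsigma<\infty\}$ it is therefore a.s.\ not a date, and the dates seen from $\varsigma$ have the law of $\mathcal T$ and are independent of $Y$. As $Y_\varsigma\ge b$, the general case follows from the strong Markov property at $\varsigma$.

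Write $f:=\eta^+$ and $f_-:=\eta^-1_{[b,\infty)}$, so that $H(\eta)=H(f)-H(f_-)$.

\emph{Step 1: consequences of concavity.} Let $\eta(z)=0$ and $\varphi(a):=f(z+a)$. The function $\varphi$ is nondecreasing, zero on $(-\infty,0]$ and concave on $[0,\infty)$. It is therefore subadditive on $\R$, that is,
\begin{align}\label{subadd}
f(y+a)\le f(y)+\varphi(a),\qquad y,a\in\R.
\end{align}
We also have
\begin{align}\label{dichotomy}
\varphi(a)\le f(y+3a)+\tfrac13\eta^-(y),\qquad y\in\R,\ a>0.
\end{align}
To see this, write $y=z-\theta a$. If $\theta\le2$, then $f(y+3a)\ge\varphi(a)$. If $\theta>2$, concavity gives $\eta^-(y)\ge\theta\varphi(a)$ and $f(y+3a)\ge(3-\theta)^+\varphi(a)$, and we have $(3-\theta)^++\theta/3\ge1$.

\emph{Step 2: deleting the smallest of five increments.} Fix $v>0$. Let $D_1,\ldots,D_5$ be independent copies of $Y_v-Y_0$, with sum $D$ and minimum $D_*$. By \eqref{subadd}, $f(y+D)\le f(y+D-D_*)+\varphi(D_*)$, and so
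\[
f(y+D)\le\min\big(f(y+D),\varphi(D_*)\big)+\sum_{i=1}^5f(y+D-D_i).
\]
Define
\[
k(y):=e^{-5rv}\,\E\min\big(f(y+D),\varphi(D_*)\big),\qquad \varepsilon(v):=e^{-5rv}\,\E\varphi(D_*).
\]
Then $k$ is nonnegative and nondecreasing, and
\begin{align}\label{k}
P_{5v}f\le k+5P_{4v}f,\qquad k\le P_{5v}f,\qquad k\le\varepsilon(v).
\end{align}
Only the event $\{D_*>0\}$ contributes to $\varepsilon(v)$. On this event, apply \eqref{dichotomy} with $a=D_*$ and $y=x+D_1+D_2$. Since $y\ge b$ and $y+3a\le x+D$, we obtain
\begin{align}\label{eps}
\varepsilon(v)\le P_{5v}f(x)+\tfrac13P_{2v}f_-(x).
\end{align}

\emph{Step 3: a bound for fixed $v$.} Set $\xi_t(f):=0$ for $t<0$. We claim that
\begin{align}\label{growth}
\xi_t(f)\le\big[\xi_t(k)-\xi_0(k)\big]+\xi_{5v}(f)+5\,\xi_{t-v}(f),\qquad t\ge0.
\end{align}
For $t\le5v$ this is immediate from Lemma \ref{lem_monotone}. For $t>5v$, \eqref{shift} and \eqref{k} give
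\[
\xi_t(f)\le\xi_{t-5v}(k)+5\,\xi_{t-5v}(P_{4v}f)+\int_0^{5v}P_uf(x)\,\diff u.
\]
The first term is at most $\xi_t(k)$ by Lemma \ref{lem_monotone}. The second is at most $5\xi_{t-v}(f)$ by \eqref{shift}. The third equals $\xi_{5v}(f)-\xi_0(P_{5v}f)$, which is at most $\xi_{5v}(f)-\xi_0(k)$. This proves \eqref{growth}.

Integrate \eqref{growth} against $F$. By \eqref{exit}, the left side becomes at least $H(f)$, and the bracket becomes $H(k)\le\varepsilon(v)$. With \eqref{eps}, this gives
\begin{align}\label{fixed_v}
H(f)\le\tfrac13P_{2v}f_-(x)+P_{5v}f(x)+\xi_{5v}(f)+5\int\xi_{t-v}(f)\,F(\diff t).
\end{align}

\emph{Step 4: averaging over $v$.} The density $\bar F$ of $T_1$ is nonincreasing and at most one. Its quantile function $q$ is thus convex on $[0,1)$, with $q(0)=0$ and $q(u)\ge u$. Equation \eqref{occ} can be written as
\begin{align}\label{occ2}
L(f)=\int_0^1\xi_{q(u)}(f)\,\diff u=\int F(\diff t)\int_0^t\xi_u(f)\,\diff u .
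\end{align}
Let $\Theta$ be uniform on $(0,1/6)$ and take $v:=q(2\Theta)/2$. Then $v\ge\Theta$ and, by convexity, $5v\le q(5\Theta)$. The density of $2v$ is at most $3\bar F$, so that of $5v$ is at most $6/5$.

We take the expectation of each term in \eqref{fixed_v}. For the first,
\[
\tfrac13\,\E P_{2v}f_-(x)\le\tilde\E_x\big[e^{-rT_1}f_-(Y_{T_1})\big]\le H(f_-),
\]
because $f_-(Y_{T_1})>0$ forces $\tau_b=T_1$. For the other three, Lemma \ref{lem_monotone} and \eqref{occ2} give
\begin{align*}
\E P_{5v}f(x)&\le\tfrac65\int_0^{q(5/6)}P_uf(x)\,\diff u\le\tfrac65\,\xi_{q(5/6)}(f)\le\tfrac{36}5L(f),\\
\E\,\xi_{5v}(f)&\le\E\,\xi_{q(6\Theta)}(f)=L(f),\\
\E\int\xi_{t-v}(f)\,F(\diff t)&\le\E\int\xi_{t-\Theta}(f)\,F(\diff t)\le6L(f).
\end{align*}
Altogether, $H(f)-H(f_-)\le(\frac{36}5+1+30)L(f)\le40L(f)$.
\end{proof}

\section{Comparison of the value functions}\label{sec_comparison}

We return to the put, still with $\lambda=1$. Fix $\mu\in(0,\infty)$ and $A\in(0,K]$, and use the notation of Section \ref{sec_barrier} with
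\[
Y=-X,\qquad x=-\log s,\qquad b=-\log A,\qquad \eta_\mu(y):=(g-V_\mu)(e^{-y}).
\]
By Lemma \ref{lem_barrier}(ii) and the convexity of $e^{-y}$, the function $\eta_\mu$ is concave and nondecreasing. It is at most $K$ and vanishes at $-\log A_\mu$. Splitting the integral in \eqref{potential} at $\tau_A^-=\tau_b$ and using the Markov property, we find
\begin{align}\label{difference}
\E_s\big[e^{-r\tau_A^-}G(S_{\tau_A^-})\big]-V_\mu(s)=H(\eta_\mu)-\mu L(\eta_\mu^+).
\end{align}
Note that $\tau_A^-$ here uses the renewal dates, whereas $V_\mu$ is the Poisson value.

\begin{theorem}\label{thm_upper}
Under Assumption \ref{assump}, for the put and the call, and for every law $F$ on $(0,\infty)$ with mean $1/\lambda$,
\[
V^F(s)\le V_{40\lambda}(s),\qquad s>0.
\]
\end{theorem}

\begin{proof}
By Remark \ref{rem_dual} and a change of time unit, it suffices to treat the put with $\lambda=1$. Take $A=A^F$ and $\mu=40$ in \eqref{difference}. The left side is $V^F(s)-V_{40}(s)$, and the right side is nonpositive by Proposition \ref{prop_concave}.
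\end{proof}

\begin{theorem}\label{thm_mrl}
In the setting of Theorem \ref{thm_upper},
\[
V_{1/\overline m}(s)\le V^F(s)\le V_{1/\underline m}(s),\qquad s>0.
\]
If $\overline m<\infty$, the holder secures the lower bound by using the barrier that is optimal for Poisson opportunities of rate $1/\overline m$.
\end{theorem}

\begin{proof}
We make the same reductions. The lower bound is trivial if $\overline m=\infty$, and the upper bound is trivial if $\underline m=0$.

For the lower bound, take $\mu=1/\overline m$ and $A=A_\mu$. Then $\eta_\mu^+$ vanishes below $b$ and equals $\eta_\mu$ on $[b,\infty)$. By Proposition \ref{prop_mrl}, the right side of \eqref{difference} is nonnegative.

For the upper bound, take $\mu=1/\underline m$, $A=A^F$ and $f=\eta_\mu^+1_{[b,\infty)}$. The right side of \eqref{difference} is at most $H(f)-\mu L(f)$, which is nonpositive by the same proposition.
\end{proof}

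\begin{corollary}\label{cor}
Under Assumption \ref{assump}, if $F$ is NBUE with mean $1/\lambda$, then $V_\lambda\le V^F\le V_{40\lambda}$. In particular,
\[
V_\lambda(s)\le B_\lambda(s)\le V_{40\lambda}(s),\qquad s,\lambda>0.
\]
\end{corollary}

\begin{remark}[Spectrally positive case]
Consider the put when $X$ has no negative jumps and does not have monotone paths. Let $\Phi$ be the right inverse of the Laplace exponent of $-X$, and let $\gamma:=\Phi(r)$. The solution in Section 4.2.1 of \cite{PY}, divided by the classical value of \cite{Mo}, is
\[
\frac{V_\mu(s)}{V_\infty(s)}=\Big(1-\frac{\gamma}{\Phi(r+\mu)}\Big)\Big(1+\frac1{\Phi(r+\mu)}\Big)^{\gamma},\qquad s\ge K.
\]
Hence $1-V_\mu(s)/V_\infty(s)\sim\frac12\gamma(\gamma+1)\Phi(r+\mu)^{-2}$ as $\mu\to\infty$. By concavity, $\Phi(r+40\lambda)\le40\,\Phi(r+\lambda)$. Under Assumption \ref{assump} and for $s\ge K$, Corollary \ref{cor} therefore shows that the Bermudan error $V_\infty(s)-B_\lambda(s)$ has exact order $\Phi(r+\lambda)^{-2}$ as $\lambda\to\infty$. By Theorem \ref{thm_upper}, no choice of interval laws improves this order.
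\end{remark}

\section{Examples}\label{sec_examples}

We finish with three examples that mark the limits of these results. Each concerns the put with $K=1$ and satisfies Assumption \ref{assump}. If $S$ has nonincreasing paths, then $Q\bar V=Qg$ on $(0,A^F]$ in the proof of Lemma \ref{lem_barrier}, and so
\begin{align}\label{monotone_barrier}
A^F=\frac{1-\E e^{-rT}}{1-\E e^{-\delta T}}.
\end{align}

\subsection{The constants}

\begin{proposition}
If $V_{c_1\lambda}\le B_\lambda\le V_{c_2\lambda}$ in every model satisfying Assumption \ref{assump}, then $c_1\le1$ and $c_2\ge2\sqrt3$.
\end{proposition}

\begin{proof}
Take $\lambda=1$ and $S_t=e^{-rt}$, so that $s=1$ and $\delta=2r$. The price reaches a barrier $A\le1$ at a deterministic time, and the wait from then until the next date has the law of $T_1$. Thus $\tau_A^-$ earns $A\,\E e^{-rT_1}-A^2\,\E e^{-2rT_1}$. By \eqref{monotone_barrier}, $A^F=\E e^{-rT_1}/(2\E e^{-2rT_1})$, so $4V^F(1)=(\E e^{-rT_1})^2/\E e^{-2rT_1}$. In particular,
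\[
4B_1(1)=\frac2r\tanh\frac r2,\qquad 4V_c(1)=1-\frac{r^2}{(c+r)^2}.
\]
As $r\to\infty$ these are asymptotic to $2/r$ and $2c/r$, which forces $c_1\le1$. As $r\to0$ they equal $1-r^2/12+o(r^2)$ and $1-r^2/c^2+o(r^2)$, which forces $c_2^2\ge12$.
\end{proof}

The same model shows why the first date is randomized. A fixed grid containing the time $(\log2)/r$ earns $1/4$, which exceeds $V_\mu(1)$ for every finite $\mu$.

\subsection{Equal spacing need not be best}

Since $B_\lambda\ge V_\lambda$, one might expect the value to increase whenever the intervals become less variable. This is false.

\begin{proposition}
Let $F$ be any nondegenerate law on $[4/5,6/5]$ with mean one. There are a spectrally negative model satisfying Assumption \ref{assump} and a price $s$ for which $V^F(s)>B_1(s)$.
\end{proposition}

\begin{proof}
Let $N$ be a Poisson process of rate $\rho$ with first jump time $J$. Put
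\[
R_t:=\tfrac25+\tfrac65N_t-t,\qquad S_t:=e^{-rR_t}.
\]
The process $e^{-rt}S_t$ is nonincreasing, so $\delta\ge0$. As $r\downarrow0$, the quantity $r^{-1}e^{-rt}(1-S_t)^+$ increases to $R_t^+$. Hence $r^{-1}V^F(S_0)$ increases to $w^F:=\sup_{\tau\in\mathcal A}\E[R_\tau^+;\tau<\infty]$. We expand $w^F$ as $\rho\downarrow0$, allowing $F$ to be degenerate as well.

The expected supremum of $R_t^+1_{\{N_t\ge2\}}$ is at most $\sum_{k\ge2}2k\,\p(N_{2k}\ge k)\le\sum_{k\ge2}2k(2e\rho)^k=O(\rho^2)$. At this cost we replace $N_t$ by $1_{\{J\le t\}}$ in the definition of $R$. Then $R_t\le0$ for $t\ge8/5$, so only $T_1$ and $T_2$ matter.

Stopping at the first date where $R>0$ is optimal up to $O(\rho^2)$. Indeed, waiting at such a date can help only if that date is $T_1$ and $T_1<J\wedge\frac25$. Waiting then earns at most $3\rho$, so it is preferable only when $T_1$ lies in an interval of length $3\rho$. By \eqref{campbell},
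\[
w^F=\int_0^\infty\E R_t^+\,\diff t-\E\big[R_{T_2}^+;R_{T_1}>0\big]+O(\rho^2),
\]
and the integral does not depend on $F$.

Condition on $T_1=u$ and $T_2-T_1=t$. Both rewards are positive exactly when $u+t<8/5$ and $J\le u+t1_{\{u<2/5\}}$. This requires $u<4/5$, where the density of $T_1$ equals one. The expectation is therefore $\rho\int\Gamma\,\diff F+O(\rho^2)$, where
\[
\Gamma(t):=\int_0^\infty\big(\tfrac85-u-t\big)^+\big(u+t1_{\{u<2/5\}}\big)\,\diff u=\tfrac16\big(\tfrac85-t\big)^3+\tfrac25\,t\big(\tfrac75-t\big).
\]
Since $\Gamma''(t)=\frac45-t$, Jensen's inequality gives $\int\Gamma\,\diff F<\Gamma(1)$ for nondegenerate $F$. It remains to choose $\rho$ small, and then $r$ small.
\end{proof}

\subsection{The renewal assumption is needed}

\begin{proposition}
For every $c\ge1$ there are a model satisfying Assumption \ref{assump}, a price $s$, and an independent stationary point process of dates with some finite intensity $\lambda$, observed as they occur, under which the put is worth more than $V_{c\lambda}(s)$.
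\end{proposition}

\begin{proof}
Let $r=1$ and $S_t=s2^{-N_t}$, where $N$ is a Poisson process of rate one with first jump time $J$. Then $\delta=3/2$. Put $\mu:=c\lambda$, $\varepsilon:=1/(2\mu+2)$ and $s:=\frac23(1+\varepsilon)$. By \eqref{monotone_barrier}, $s=A_\mu$, and so $V_\mu(s)=1-s$. For a finite stopping time $\tau$, Dynkin's formula gives
\begin{align}\label{dynkin}
\E_s[e^{-\tau}(1-S_\tau)]-V_\mu(s)=\E_s\int_0^\tau e^{-t}\big(\tfrac32S_t-1\big)\diff t\ge\E\big[\varepsilon(1-e^{-(\tau\wedge J)})-e^{-J}(\tau-J)^+\big].
\end{align}

Let the dates be equally spaced, with a uniform phase and a random mesh. The mesh is $h_1:=1/(2\mu)$ with probability $p:=1/(4c)$, and $h_2:=2(1-p)/\lambda$ otherwise. This process is stationary with intensity $\lambda$, and the holder learns the mesh at time $T_2$. We let $\lambda\to\infty$ with $c$ fixed.

If the mesh is $h_2$, exercise at $T_2$. The conditional value of the last expectation in \eqref{dynkin} is then at least $-\E(2h_2-J)^+\ge-2h_2^2$.

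If the mesh is $h_1$, exercise at the first date $T_n\ge J$ with $n\ge2$. The wait from $J$ to the next date is uniform on $(0,h_1)$ and independent of $J$, and one further interval is needed only if $J\le h_1$. The conditional value is thus at least
\[
\frac\varepsilon2-\frac{h_1}4-h_1^2=\frac1{8\mu}+O(\lambda^{-2}).
\]

This strategy therefore exceeds $V_\mu(s)$ by at least $1/(32c^2\lambda)+O(\lambda^{-2})$, which is positive for large $\lambda$.
\end{proof}

\end{document}
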